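# The Cost of Minimizing a Homogeneous Function

Claude

*Autonomous unpublished manuscript*

The homogeneous algorithm of Jacobson and Oksman locates the minimum of a homogeneous function of $n$ variables from $n+2$ values and gradients, provided that a certain matrix is invertible. We ask whether this proviso can be removed, and how much of the information is really needed.

We work in exact arithmetic, with $n\ge2$, on continuously differentiable homogeneous functions having a unique minimum. A randomized algorithm finds the minimum with probability one from $n+2$ points, at which it reads only $K=(n^2+7n+4)/2$ values and directional derivatives. No algorithm can manage with $n+1$ points, or with $K-2$ such numbers, even on convex functions. A deterministic algorithm attains the counts $n+2$ and $K$ if the function is convex or a lower bound for it is known. On the whole class, no deterministic algorithm has a bounded count. Finally, fewer than $n(n+3)/2$ linear measurements of any kind cannot give arbitrary accuracy, even on quadratics.

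## 1. Introduction

In [1] Euler's identity was used to turn the minimization of a homogeneous function into a system of $n+2$ linear equations, one for each point evaluated. Jacobson and Pels [2] added safeguards and Armijo's rule to prove convergence on general functions, and Kowalik and Ramakrishnan [3] gave a stable way to solve the system. Termination in $n+2$ steps rests on the hypothesis that the equations are independent. It is also observed in [2] that the work of such a method can be judged only by counting derivatives as well as function values. Counted in this way, the system consumes $(n+1)(n+2)$ numbers.

In this paper we determine the least number of points exactly, and the least number of values and directional derivatives to within one. The independence hypothesis cannot be removed from any deterministic method, including those of [1, 2]. It becomes unnecessary when the points are suitably drawn at random, and asymptotically half of the derivatives can then be omitted. Oracles of other kinds, such as higher derivatives, can save at most $2n+2$ further numbers.

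Two ingredients of our algorithms are borrowed. Reading each new equation only along the solution set of the earlier ones is the device of Brown [4] and Brent [5]. Charisopoulos and Davis [6] showed, for a model of degree one with known minimum value, that a trial point either makes progress or raises the rank of the system. Case (i) in the proof of Theorem 2 is their argument. The difficulty here is that the degree and the minimum value are both unknown.

The closest lower bound known to us is that of Rabin [7]: about $n^2/2$ scalar products with the rows are necessary and sufficient to solve a linear system. It does not cover our problem, in which the algorithm chooses its own equations and may exploit relations between different points. More recently, Braverman et al. [8] proved that order $n$ gradients are needed on quadratics. Kerger [9] proved that deterministic methods need nearly order $n^2$ values on Lipschitz convex functions. These results specify an accuracy but do not give the exact count. Our Theorem 3 gives the exact count for quadratics, for randomized algorithms and arbitrary linear measurements, at an accuracy which is not explicit.

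## 2. Preliminaries

Let $n\ge2$. We write $\mathcal H$ for the class of continuously differentiable $F:R^n\to R$ which have a unique minimum, at $\beta$, and satisfy

$$(x-\beta)^Tg(x)=\gamma F(x)-\omega \tag{1}$$

for some $\gamma$. Here $g=\nabla F$, $\bar\omega=F(\beta)$ and $\omega=\gamma\bar\omega$. Integration along rays gives

$$F(\beta+ru)=\bar\omega+r^\gamma\psi(u),\qquad r>0,\quad \|u\|=1, \tag{2}$$

with $\psi>0$. Differentiability at the minimum forces $\gamma>1$.

A *reading* at $x$ is either the value $F(x)$ or one directional derivative $d^Tg(x)$. An *algorithm* chooses its readings adaptively by measurable rules, computes exactly with real numbers, and outputs a point. Unless it is called deterministic, it may use random numbers. We put

$$K=2(n+1)+\sum_{k=1}^n(k+1)=\tfrac12(n^2+7n+4).$$

Each point $x$ supplies a linear equation

$$(x-b)^Tg(x)=cF(x)-w \tag{3}$$

for $(b,c,w)\in R^{n+2}$, and $\alpha=(\beta,\gamma,\omega)$ satisfies it. Let $L$ be the solution set of some of these equations, and let $B$ be its projection on the $b$ coordinates. If $x\in B$, then $x-b$ is parallel to $B$ for every $b\in B$. The restriction of (3) to $L$ can therefore be formed from $1+\dim B$ readings.

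If two points have different values $F_1,F_2$ and gradients $g_1,g_2$, their equations are equivalent to $c=c(b)$, $w=w(b)$, where

$$c(b)=\frac{(x_1-b)^Tg_1-(x_2-b)^Tg_2}{F_1-F_2},\qquad w(b)=c(b)F_1-(x_1-b)^Tg_1. \tag{4}$$

The following lemma shows that (1) is usually the only relation among the data.

**LEMMA 1.** *Fix $\beta$, $\gamma>1$ and $\bar\omega$. Let $x_1,\dots,x_m$ differ from $\beta$ and lie on distinct rays from $\beta$. Any data $(F_i,g_i)$ satisfying (1) at these points are attained by a function (2) in which $\psi$ is a polynomial of degree less than $2m$. If every $F_i>\bar\omega$, they are also attained with $\psi$ positive and analytic.*

*Proof.* From (2),
$$g(\beta+ru)=r^{\gamma-1}[\gamma\psi(u)u+\nabla_S\psi(u)],$$
where $\nabla_S$ is the gradient on the sphere. Thus pairs $(F_i,g_i)$ satisfying (1) correspond bijectively to pairs $(\psi(u_i),\nabla_S\psi(u_i))$. The latter can be prescribed at distinct $u_i$ by taking
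$$\psi(u)=\sum_i\ell_i(u)\prod_{j\ne i}\|u-u_j\|^2$$
with suitable affine $\ell_i$. For the last assertion, interpolate $\log\psi$ instead. ∎

## 3. Randomized Algorithm

The algorithm draws each point at random from the current set $B$. This set is stored as $a+\operatorname{range}P$, where $P$ is an orthogonal projector.

*Step 1.* Draw independent standard normal vectors $x_1,x_2,\xi_1,\dots,\xi_n$ in $R^n$.

*Step 2.* Read $F$ and $g$ at $x_1$ and $x_2$, and form the affine functions (4).

*Step 3.* Set $a=0$, $P=I$ and $k=n$.

*Step 4.* Set $x=a+P\xi_k$. Read $F(x)$ and the $k$ derivatives along an orthonormal basis of $\operatorname{range}P$. These give $Pg(x)$.

*Step 5.* Compute
$$\phi(x)=w(x)-c(x)F(x),\qquad z(x)=P[g(x)+F(x)\nabla c-\nabla w].$$

*Step 6.* Set $a=x+\phi z/\|z\|^2$, $P=P-zz^T/\|z\|^2$ and $k=k-1$. If $k>0$, go to Step 4; otherwise output $a$.

The *difference version* replaces each derivative by a forward difference with step $h$. It uses $K$ function values and nothing else.

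## 4. Evaluation Counts

Table I collects the counts proved below for randomized algorithms on $\mathcal H$. Table II compares $K$ with the number of readings in the full system of [1, 2].

**TABLE I**

| Quantity counted | Sufficient | Necessary |
|---|---|---|
| Points, for the exact minimum | $n+2$ | $n+2$ |
| Readings, for the exact minimum | $K$ | $K-1$ |
| Function values alone, for arbitrary accuracy | $K$ | $n(n+3)/2$ |

**TABLE II**

| $n$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| $(n+1)(n+2)$ | 12 | 30 | 132 | 10302 |
| $K$ | 11 | 24 | 87 | 5352 |

*Note.* These are counts in exact arithmetic, not experimental results. No claim is made about rounding errors or about functions outside $\mathcal H$.

## 5. Termination

**THEOREM 1.** *Let $F\in\mathcal H$. With probability one, the algorithm of Section 3 is well defined and outputs $\beta$, after $K$ readings at $n+2$ points. If the random vectors are held fixed, then with probability one the output of the difference version tends to $\beta$ as $h\to0$.*

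*Proof.* By (2), a level set of $F$ meets each ray from $\beta$ at most once, and so has measure zero. Hence $F_1\ne F_2$ almost surely. Since $\alpha$ satisfies (3), we have $c(\beta)=\gamma$ and $w(\beta)=\omega$.

Suppose that, on entering Step 4, the set $B=a+\operatorname{range}P$ has dimension $k\ge1$ and contains $\beta$. For $x\in B$ and $b=x+s\in B$, equation (3) with $c=c(b)$ and $w=w(b)$ becomes

$$z(x)^Ts=\phi(x). \tag{5}$$

It holds for $s=\beta-x$. If $z(x)\ne0$, Step 6 replaces $B$ by the hyperplane (5) of $B$, which still contains $\beta$. As $x$ has a density on $B$, it remains to show that $Z=\{x\in B:z(x)=0\}$ has measure zero in $B$.

On $Z$ we have $\phi=0$, by (5). Differentiation gives
$$P\nabla\phi(x)=-z(x)+(1-c(x))Pg(x).$$
For $x\in B$ other than $\beta$, the vector $Pg(x)$ is nonzero, because
$$(x-\beta)^TPg(x)=\gamma(F(x)-\bar\omega)>0.$$
Also $\{x\in B:c(x)=1\}$ is a null set, because $c$ is affine and $c(\beta)=\gamma>1$. Apart from a null set, therefore, $Z$ consists of zeros of $\phi|_B$ at which its gradient does not vanish. By the implicit function theorem these form a null set.

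After $n$ passes $B=\{\beta\}$, and the readings taken number $K$.

For the difference version, the mean value theorem and the continuity of $g$ show that the errors of the difference quotients tend to zero, uniformly over unit directions and bounded sets. All other operations are continuous wherever the denominators are nonzero. By induction on the steps, $a$, $P$ and $x$ tend to their exact counterparts. ∎

We next consider whether the random choice is needed.

**THEOREM 2.** (a) *There is a deterministic algorithm which finds $\beta$, using at most $n+2$ points and $K$ readings, for every convex $F\in\mathcal H$. Given a number $m$, there is also one which does so for every $F\in\mathcal H$ with $F\ge m$.*

(b) *Let a deterministic algorithm use at most $M$ points, and let $\rho>0$. There is an $F\in\mathcal H$ of degree 2, analytic away from $\beta$, for which the output is farther than $\rho$ from $\beta$.*

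*Proof.* (a) Start with $L=R^{n+2}$. While $\dim L>0$, select a triple $(x,c,w)\in L$, take $1+\dim B$ readings at $x$, and intersect $L$ with (3). At the selected triple, (3) says that $cF(x)=w$. Hence $\dim L$ falls whenever $cF(x)\neq w$. Regard $c$ and $w$ as affine functions on $L$, and distinguish three cases.

(i) *$w$ is a constant multiple of $c$.* Since $\alpha\in L$, the multiple is $\bar\omega$, which is thus known. Select a triple with $c\ne0$. If $cF(x)=w$, then $F(x)=\bar\omega$, so $x=\beta$ and we stop.

(ii) *Case (i) fails and $c$ is not constant.* Then $w$ does not vanish identically on the hyperplane $c=0$ of $L$. Select a triple with $c=0$ and $w\ne0$.

(iii) *Case (i) fails and $c$ is constant.* Then $c=\gamma$, and $w$ takes every real value on $L$. If $F\ge m$, select $w<\gamma m$. If $F$ is convex, select $w>\gamma F_1$, where $F_1$ is the value at the first point $x_1$. Convexity and the equation at $x_1$ give
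$$F(x)\ge F_1+(x-x_1)^Tg_1=F_1-\gamma F_1+w,$$
and therefore
$$\gamma F(x)-w\ge(\gamma-1)(w-\gamma F_1)>0.$$

Thus each step either finds $\beta$ or lowers $\dim L$. Since $\dim B\le\min(n,\dim L)$, there are at most $\sum_{i=1}^{n+2}[1+\min(n,i)]=K$ readings.

(b) We use a resisting oracle with constant gradient, a standard device (see, for example, [10]). Fix a unit vector $e$, and answer all readings according to
$$F(x)=e^Tx,\qquad g(x)=2e.$$
Let $x_1,\dots,x_l$ be the distinct points used. Choose $\beta$ farther than $\rho$ from the output, off every line through two of the $x_i$, and with $e^T\beta<\min_ie^Tx_i$. This is possible because $n\ge2$. With $\gamma=2$ and $\bar\omega=e^T\beta$, the answers satisfy (1) and every value exceeds $\bar\omega$. Lemma 1 supplies the required $F$. ∎

## 6. Lower Bounds

**MAIN THEOREM.** *Suppose that an algorithm uses at most $n+1$ points, or takes at most $K-2$ readings. Then there is a strictly convex $F\in\mathcal H$, analytic away from $\beta$, on which it outputs $\beta$ with probability zero.*

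*Proof.* Let $\Pi$ be the space of restrictions to the unit sphere of polynomials of degree at most $2K$. Draw $\alpha$ from a density on $R^n\times(2,3)\times R$. Independently, draw $\psi$ from a nondegenerate Gaussian law on $\Pi$. Define $F$ by (2), with $\bar\omega=\omega/\gamma$. It always satisfies (1).

When $\psi=1$, the Hessian at $\beta+ru$ is $\gamma r^{\gamma-2}[I+(\gamma-2)uu^T]$. Hence $F$ is a strictly convex member of $\mathcal H$ for all $\psi$ in a neighborhood of 1, an event of positive probability. By Fubini's theorem, it is enough to show that a deterministic algorithm obeying either limit outputs $\beta$ with probability zero. If the algorithm meets answers for which it has no rule, we let it stop. We discard any reading which is a linear combination of earlier readings at the same point.

As the algorithm runs, certain points will be declared *active*. Let $j$ be their number, let $L$ be the solution set of their equations (3), and let $B$ be its projection. We prove by induction on the readings that, almost surely:

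(A) $L$ is determined by the outcomes so far and has dimension $n+2-j$, and given these outcomes $\alpha$ has a density on $L$;

(B) $\dim B=\min(n,n+2-j)$;

(C) the $i$th active point has received at least $1+\min(n,n+3-i)$ readings;

(D) the points used differ from $\beta$ and lie on distinct rays from $\beta$.

These statements hold at the start. By (C), $n+1$ active points cost at least
$$2(n+1)+\sum_{k=2}^n(k+1)=K-2$$
readings. Under either limit, therefore, $j\le n$ whenever a new point is chosen. At that moment $\beta$ has a conditional density on a set $B$ of dimension at least two. It almost surely avoids the new point and the lines joining it to earlier points, so (D) is preserved.

Identify a reading at $x$ with the vector $\mu=(1,0)$ or $\mu=(0,d)$ in $R\times R^n$. Its outcome is the inner product of $\mu$ with $(F(x),g(x))$. By (1), the corresponding inner product for
$$e(\alpha)=(-\gamma,\ x-\beta)$$
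equals $-\omega$. Let $\mu$ be the next reading, $v$ its outcome, $M$ the span of the earlier readings at $x$, and $M'=M+R\mu$.

For fixed $\alpha$, all outcomes are affine in $\psi$. Given $\alpha$ and the earlier outcomes, $\psi$ is thus a nondegenerate Gaussian on the affine space consistent with them. By (D) and Lemma 1, the only constraints on $(F(x),g(x))$ are (1) and the earlier outcomes at $x$. Consequently $v$ has a conditional density unless $\mu\in M+Re(\alpha)$, that is, unless $e(\alpha)\in M'\setminus M$.

Each of the conditions $e(\alpha)\in M'$ and $e(\alpha)\in M$ is affine in $\alpha$. It holds either on all of $L$ or on a null subset. This leaves two cases.

*Case 1: $e(\alpha)\notin M'\setminus M$ almost everywhere on $L$.* Then $(\alpha,v)$ has a conditional density on $L\times R$, and (A) persists with the same $L$.

*Case 2: $e(\alpha)\in M'$ on all of $L$, and $e(\alpha)\notin M$ almost everywhere.* Write $e(\alpha)=m(\alpha)+\lambda(\alpha)\mu$, where $m(\alpha)\in M$, both $m$ and $\lambda$ are affine on $L$, and $\lambda\not\equiv0$. On $L$, equation (3) at $x$ takes the form
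$$\lambda(\alpha)v=\ell(\alpha),$$
where the affine function $\ell$ is known from earlier outcomes.

If $\ell/\lambda$ is constant on $L$, the outcome was known in advance and nothing changes. We call such a reading *idle*.

Otherwise $\ell/\lambda$ is a submersion off $\{\lambda=0\}$. By the coarea formula, $v$ has a conditional density, and given $v$ the vector $\alpha$ has a density on the hyperplane $\ell=v\lambda$ of $L$. We declare $x$ active, and (A) persists. Since $M'$ contains $e(\alpha)$ throughout $L$ and $\gamma\ne0$, the value $F(x)$ has been read. For the same reason, the directions read at $x$ span a space containing $x-B$, where $B$ is the set before this reading. Thus $x$ has received at least $1+\dim B$ readings, which gives (C).

Once Case 2 has occurred at $x$, we have $e(\alpha)\in M$ on $L$ at every later reading there, so those readings belong to Case 1. Hence a point is activated at most once, and no reading at an active point is idle. Each value at an active point therefore had a conditional density when it was read, and almost surely these values are distinct. For $j\ge2$, formula (4) now shows that $L$ projects injectively onto $B$. For $j\le1$ we have $B=R^n$, since $w$ can be solved for. This proves (B) and completes the induction.

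Under either limit the algorithm stops with $j\le n+1$. By (A) and (B), $\beta$ then has a conditional density on an affine set of positive dimension. It equals the output with probability zero. ∎

The Main Theorem concerns exact answers and first derivatives. We now allow approximate answers and arbitrary linear measurements, and show that most of the cost is already present for quadratics.

Let $V$ be the space of functions $f(x)=\frac12x^TAx+q^Tx$ with $A$ symmetric. Its dimension is $D=n(n+3)/2$. Let $\Omega\subset V$ be the set on which $A$ is positive definite. Each $f\in\Omega$ belongs to $\mathcal H$ and has minimizer $\beta(f)=-A^{-1}q$.

For a subspace $W\subset V$ and $f\in\Omega$, define
$$\Gamma_f:W\to R^n,\quad \Gamma_f\ell=\nabla\ell(\beta(f)),\qquad N=\ker\Gamma_f,\qquad T=A^{-1}\Gamma_fW.$$
The derivative of $\beta$ at $f$ in the direction $\ell$ is $-A^{-1}\Gamma_f\ell$. Thus $T$ consists of the directions in which the minimizer can move when $f$ moves parallel to $W$.

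Write $\kappa''$ for the Hessian of $\kappa\in V$. Call $W$ *regular at* $f$ if the only $\kappa\in N$ with $\kappa''T=\{0\}$ is $\kappa=0$. The whole space $V$ is regular at every $f$, since then $T=R^n$. If $W\neq\{0\}$ is regular at $f$, then $T\ne\{0\}$, for otherwise $N=W$ and regularity fails.

**LEMMA 2.** *Let $W'$ be a hyperplane of $W$, and let $f_0\in V$. For almost every $f\in(f_0+W)\cap\Omega$, if $W$ is regular at $f$, then so is $W'$.*

*Proof.* Write $W'=\ker\mu$, and let $N',T'$ be the spaces belonging to $W'$. The entries of $\Gamma_f$ are rational in $f$. Outside a null set, therefore, both $\Gamma_f$ and $(\Gamma_f,\mu)$ have locally constant rank on $f_0+W$. Fix such an $f$, at which $W$ is regular.

If $\mu$ does not vanish on $N$, then $T'=T$ and $N'\subset N$, and there is nothing more to prove.

Suppose that $\mu$ vanishes on $N$. The two ranks are then equal near $f$, so $\mu$ also vanishes on the kernels at nearby points. Since $A$ is positive definite, the inner product pairs $T$ nondegenerately with $AT=\Gamma_fW$. Hence there is a nonzero $d\in T$ such that $\mu(\ell)=d^T\Gamma_f\ell$ on $W$. It follows that
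$$N'=N,\qquad T'=\{t\in T:d^TAt=0\},\qquad T=T'\oplus Rd.$$

We claim that $\kappa''d=0$ for every $\kappa\in N$. Given $t\in T$, choose $\ell\in W$ such that $\beta(f+s\ell)$ has derivative $t$ at $s=0$. As the rank is constant, $\kappa$ extends to a smooth curve $\kappa_s\in\ker\Gamma_{f+s\ell}$. Differentiating the identities
$$\nabla\kappa_s(\beta(f+s\ell))=0,\qquad \mu(\kappa_s)=0$$
at $s=0$ gives $\Gamma_f\dot\kappa+\kappa''t=0$ and $d^T\Gamma_f\dot\kappa=0$. Therefore
$$\kappa''t\in AT\quad\text{and}\quad d^T\kappa''t=0\qquad\text{for all }t\in T.$$
In particular, $\kappa''d=At_0$ for some $t_0\in T$. By the symmetry of $\kappa''$, we have $t_0^TAt_0=d^T\kappa''t_0=0$. Hence $t_0=0$, which proves the claim.

Now if $\kappa\in N'$ and $\kappa''T'=\{0\}$, then $\kappa''T=\{0\}$, and so $\kappa=0$. ∎

**THEOREM 3.** *Let $f$ be drawn from a continuous density $p$ with compact support in $\Omega$. For every $\delta>0$ there is an $\epsilon>0$, depending only on $p$ and $\delta$, with the following property. Any algorithm which adaptively evaluates fewer than $n(n+3)/2$ linear functionals of $f$ outputs a point within $\epsilon$ of $\beta(f)$ with probability at most $\delta$.*

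*Proof.* Give $V$ an inner product. Let $Y$ be a closed ball containing $\beta(\operatorname{supp}p)$. We may assume that outputs lie in $Y$, since projection onto $Y$ does not increase the error.

For $\epsilon\ge0$ and $W=Ru$ with $\|u\|=1$, define
$$S_1(\epsilon,f,W)=\sup_{y\in Y}\int_R p(f+su)\,\mathbf 1\{\|\beta(f+su)-y\|\le\epsilon\}\,ds,$$
where the integrand is zero off $\Omega$. For $\dim W=j\ge2$, define
$$S_j(\epsilon,f,W)=\sup_{u\in W,\ \|u\|=1}\int_R S_{j-1}(\epsilon,f+su,W\cap u^\perp)\,ds.$$

Each $S_j$ is bounded and upper semicontinuous jointly in its arguments. Indeed, by induction the integrands are bounded and upper semicontinuous, and they vanish for large $|s|$, locally uniformly in the other arguments. Fatou's lemma applies to the integrals, and the suprema are over compact sets.

Suppose that a deterministic algorithm knows that the function lies in $f+W$ and has $j-1$ measurements left. We may assume that each measurement is nonconstant on the current affine set. By Fubini's theorem and induction, the integral of $p$ over the part of $f+W$ on which it succeeds is at most $S_j(\epsilon,f,W)$. After conditioning on its random numbers, any algorithm in the statement thus succeeds with probability at most $S_D(\epsilon,0,V)$.

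We next show that $S_j(0,f,W)=0$ whenever $W$ is regular almost everywhere on $(f+W)\cap\Omega$. For $j=1$, either the line misses $\Omega$, or $\beta$ is a nonconstant rational function on it and takes each value finitely often. For $j\ge2$, fix $u$. By Lemma 2 and Fubini's theorem, $W\cap u^\perp$ is regular almost everywhere on almost every slice $(f+su+W\cap u^\perp)\cap\Omega$. The integral vanishes by induction.

Since $V$ is regular everywhere, $S_D(0,0,V)=0$. Upper semicontinuity gives $S_D(\epsilon,0,V)\le\delta$ for all small $\epsilon$. ∎

By dominated convergence, no sequence of algorithms using fewer than $D$ function values can have errors tending to zero in probability on every $f\in\Omega$. This is the lower bound in the last row of Table I.

The number $D$ in Theorem 3 cannot be raised, since $D$ functionals determine $f$. It is also attained on twice differentiable members of $\mathcal H$ of known degree whose Hessian $H$ is invertible at the point used. Differentiating (1) gives the scaled Newton step
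$$\beta=x-(\gamma-1)H(x)^{-1}g(x),$$
which reads exactly $D$ derivatives.

## 7. Conclusion

For continuously differentiable homogeneous functions with a unique minimum, $n+2$ points are necessary and sufficient for a randomized algorithm to find that minimum exactly. The same holds for deterministic algorithms on convex functions, while on the whole class no deterministic bound exists. The least number of readings for a randomized algorithm is $K-1$ or $K$; we have not decided which. For arbitrary accuracy from function values alone, the least number lies between $n(n+3)/2$ and $K$. In both cases the cost is asymptotically $n^2/2$, the same as for a quadratic and half that of the system on which the homogeneous algorithm was built.
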